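# Exact Minimax Regret of Adaptive Control in Autoregressive Exogenous Systems with Unstable Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for autoregressive exogenous (ARX) systems assume that the predictor matrix $A$ is stable. We determine how far this assumption can be relaxed. Consider any observable, open-loop stable ARX system with convex quadratic cost and i.i.d. sub-Gaussian noise. We show that its local minimax regret is $\Gamma T+o(T)$, where $\Gamma$ is a weighted error of the stationary nonlinear filter. The lower bound holds even if the agent knows the initial state, the noise law, and the parameters up to a subexponentially small error. One algorithm, given neither the system nor the noise law, attains it. We characterize when $\Gamma=0$ through the position of the unstable modes relative to the directions in which the noise has finite conditional entropy. In finite time, the algorithm has regret $\tilde O(\sqrt T+T\log^+\rho(A))$, and the second term is necessary under Gaussian noise. If the noise has an atom, its regret is $\tilde O(\sqrt T)$ for every $A$.

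## 1. Introduction

**ARX Systems:** An ARX system $\Theta=(A,B,C,F)$ has state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and output $y_t\in\mathbb R^m$, related by

$$x_{t+1}=Ax_t+Bu_t+Fy_t,\qquad y_t=Cx_t+e_t. \tag{1}$$

The *plant matrix* $\bar A=A+FC$ governs the response to inputs. The *predictor matrix* $A$ governs the recursion that computes the state from the data. Lale et al. (2021) extend finite-time adaptive control from Gaussian models to (1) with sub-Gaussian noise. For quadratic costs they give regret $\tilde O(T^{2/3})$, and $\tilde O(\sqrt T)$ under persistent excitation. They assume throughout that $A$ is stable, and their proofs also use stability of $\bar A$.

**Stability of the Predictor:** Under Gaussian noise, spectral factorization reflects the unstable eigenvalues of $A$ into the unit disc without changing the stationary output law. Under other noise, the resulting innovations need not be martingale differences, so stability of $A$ is a real restriction. The regret benchmark does not need it: an agent that knows $\Theta$ and $x_0$ attains the optimal cost $J_\star$ for any $A$.

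Consider, for example, unit-variance noise and

$$y_{t+1}=u_t-2e_t+e_{t+1},\qquad\text{cost } 3y_t^2+u_t^2. \tag{2}$$

Here $A=2$, $\bar A=0$ and $J_\star=6$. The disturbance has the spectrum of $2e_{t+1}-e_t$, so every stabilizing linear time-invariant controller pays at least $12.75$ per step. We show that under Gaussian noise no agent with slightly uncertain parameters can guarantee a lower average cost. If the noise consists of random signs, an agent that knows nothing about the system pays $6+\tilde O(T^{-1/2})$.

**Table 1:** Comparison with prior works for quadratic costs. PE := persistent excitation.

| Work | Predictor | Noise | Regret |
|---|---|---|---|
| Lale et al. (2021) | Stable | Sub-Gaussian | $\tilde O(T^{2/3})$; $\tilde O(\sqrt T)$ with PE |
| Ziemann and Sandberg (2022) | Stable | Gaussian | $\Omega(\sqrt T)$ on a class of systems |
| Liu (2026) | Stable | Gaussian | Sharp order; $O(\sqrt T)$ for definite output costs |
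| **Theorems 2, 3** | Any | i.i.d. sub-Gaussian | $\Gamma T+o(T)$, both bounds |
| **Theorem 4(a)** | Any | i.i.d. sub-Gaussian | $\tilde O(\sqrt T+T\log^+\rho(A))$ |
| **Theorem 4(b)** | Any | Same, with an atom | $\tilde O(\sqrt T)$ |
| **Theorem 5** | Any, system contractible | Gaussian | $\Omega(T\log^+\rho(A))-O(\sqrt T)$ |

**Contributions:** We keep the plant stable and make no assumption on the spectrum of $A$.

1. **Exact minimax regret.** We find the minimax regret per step for every system and noise law. Any subexponentially small uncertainty in $F$ destroys the entire long-run benefit of knowing the initial state.
2. **A test for sublinear regret.** We identify the subspace of states that cannot be recovered. Sublinear regret is possible exactly when the optimal gain vanishes on it.
3. **Finite-time limits.** Under Gaussian noise, the $\tilde O(\sqrt T)$ rate extends to $\rho(A)\le1+\tilde O(T^{-1/2})$ and no further. Under noise with an atom, it extends to every $A$.

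## 2. Preliminaries

We write $|x|$ for the Euclidean norm, $\|x\|_P^2=x^\top Px$, $\rho(A)$ for the spectral radius, and $\log^+=\max(\log,0)$. A filter $G=(G_j)_{j\ge0}$ acts by $(G*u)_t=\sum_jG_ju_{t-j}$, and $\|G\|_1=\sum_j\|G_j\|$. The notation $\tilde O$ hides powers of $\log T$.

At time $t\ge0$ the agent observes $y_t$, chooses $u_t$, possibly at random, and pays $\ell_t=\|y_t\|_Q^2+\|u_t\|_R^2$. The matrices $Q\succeq0$ and $R\succ0$ are known.

**Assumption 1 (Noise).** The $e_t$ are i.i.d. with a centered sub-Gaussian law $\mu$ of covariance $\Sigma\succ0$.

**Assumption 2 (System).** $x_0=0$, $(A,C)$ is observable, and $\rho(\bar A)<1$.

Let $P$ be the stabilizing solution of the Riccati equation

$$P=C^\top QC+A_c^\top P\bar A,\quad \Lambda=R+B^\top PB,\quad M=\Lambda^{-1}B^\top P,\quad A_c=(I-BM)\bar A. \tag{3}$$

The optimal input is $-M(Ax_t+Fy_t)$, with state gain $K_x=-MA$. Its average cost is $J_\star=\operatorname{Tr}\big(\Sigma(Q+F^\top\bar PF)\big)$, where $\bar P=P-M^\top\Lambda M$. We study the expectation of the regret used by Lale et al. (2021),

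$$\mathrm{Regret}(T)=\mathbb E\sum_{t<T}\ell_t-TJ_\star .$$

Split $x_t=x_t^u+\xi_t$, where $x^u_{t+1}=\bar Ax_t^u+Bu_t$ and $x^u_0=0$. Then $y=b+G*u$, with $G_0=0$, $G_j=C\bar A^{j-1}B$, and

$$b_t=C\xi_t+e_t,\qquad \xi_{t+1}=\bar A\xi_t+Fe_t=A\xi_t+Fb_t. \tag{4}$$

The signal $b$ is Nature's output (Simchowitz et al., 2020).

Fix $\kappa\ge1$ and $\gamma<1$ with $\|\bar A^j\|,\|A_c^j\|\le\kappa\gamma^j$. We also let $\kappa$ bound the norms of $A,B,C,F,\Sigma^{-1}$ and the sub-Gaussian constant. These choices can be made uniformly near any $\Theta$. Unless stated otherwise, $c$ denotes constants depending only on $\kappa,\gamma,Q,R$ and the dimensions, and $T\ge c$.

## 3. State Recovery

Consider the stationary version of (4), indexed by $t\in\mathbb Z$. Define

$$\mathcal Y_t=\sigma(b_s:s<t),\qquad \Delta=\xi_0-\mathbb E[\xi_0\mid\mathcal Y_0],\qquad \Pi=\mathbb E\Delta\Delta^\top .$$

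Thus $\Pi$ is the error covariance of the best nonlinear filter that knows the model and has no initial state to start from.

For a subspace $W\subseteq\mathbb R^m$, let $X_W$ and $X_\perp$ be the projections of $X$ on $W$ and $W^\perp$. Let $h_W(X)=h(X_W\mid X_\perp)$ be the conditional differential entropy.

**Definition 1 (Diffuse and Hidden Subspaces).** A subspace $W$ is *diffuse* if $W=\{0\}$ or $h_W(e)>-\infty$ for $e\sim\mu$. There is a largest diffuse subspace $\mathcal L$ (Lemma A.2). The *hidden subspace* $\mathcal V$ is the largest $A$-invariant subspace such that $C\mathcal V\subseteq\mathcal L$ and all eigenvalues of $A|_{\mathcal V}$ have modulus greater than one.

Noise with a bounded density has $\mathcal L=\mathbb R^m$. Noise with an atom has $\mathcal L=\{0\}$, as does noise uniform on a sphere.

**Theorem 1.** The range of $\Pi$ is $\mathcal V$.

The proof is in Appendices B and C. An error in the current state shifts the past noise by a geometrically decaying sequence. If these shifts leave $\mathcal L$, their smoothed Fisher information has an infinite sum, and part of the error can be removed. This gives one inclusion. The other follows by comparing two bounds on the entropy of $b$.

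## 4. Adaptive Control of ARX Systems with Unstable Predictors

In this section, we define the local minimax regret, bound it from below, and give an algorithm that matches the bound.

### 4.1 Adaptive Control Setting

Let

$$\mathcal R_T(\Theta,\epsilon)=\inf_{\text{policies}}\ \sup_{\|\Theta'-\Theta\|\le\epsilon}\mathrm{Regret}_{\Theta'}(T),\qquad \Gamma=\operatorname{Tr}(\Lambda M\Pi M^\top).$$

The supremum is over systems satisfying Assumption 2. The policy may depend on $\Theta,\mu,\epsilon$ and $T$. At $\epsilon=0$, the optimal controller gives $\mathcal R_T\le0$.

### 4.2 Minimax Regret

**Theorem 2.** If $\epsilon_T\to0$ and $\log(1/\epsilon_T)=o(T)$, then

$$\mathcal R_T(\Theta,\epsilon_T)=\Gamma T+o(T).$$

The lower bound holds even if the agent knows $\bar A,B,C$ exactly. Moreover, for each $\alpha\in(0,\Gamma)$ there is $\delta_0>0$ with the following property. For large $T$, every policy has $\sum_{t<T}\ell_t-TJ_\star>\alpha T$ with probability at least $\delta_0$ on some system in the neighborhood.

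The lower bound is proved in Appendix C, and the upper bound follows from Theorem 3. We perturb $F$ at random while keeping the plant fixed. The outputs then reveal the perturbation at rate $\log|\det A|_{\mathcal V}|$. This brings their entropy rate up to that of the stationary process, which forces the agent's estimate to be no better than the stationary filter.

Since $A\mathcal V=\mathcal V$, Theorems 1 and 2 give the following test.

**Corollary 1.** The minimax regret in Theorem 2 is $o(T)$ if and only if $K_x\mathcal V=\{0\}$.

The contractibility condition of Lale et al. (2021) includes $\|A+BK_x\|<1$. Under it, the test reduces to $\mathcal V=\{0\}$, because $K_x\mathcal V=\{0\}$ makes $A+BK_x$ agree with $A$ on $\mathcal V$.

In (2) with Gaussian noise, $\Pi=3$, $M=3/4$ and $\Lambda=4$, so $\Gamma=27/4$. Now add a cost-free output $\alpha x_t+s_t$, where the $s_t$ are independent random signs. Then $\mathcal L$ is the first coordinate axis. Hence $\Gamma=27/4$ at $\alpha=0$, while $\Gamma=0$ for every $\alpha\ne0$. The noise law and the spectrum of $A$ therefore do not decide the test on their own.

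### 4.3 Adaptive Control via Aggregated Forecasts

The controller needs only one signal from the unknown state, $a_t=\Lambda^{1/2}M\xi_{t+1}$. Algorithm 1 learns the plant during a warm-up and then learns online to forecast $a_t$.

For a summable filter $G'$, let $\mathcal G'$ be its convolution operator on $\ell^2(\mathbb N)$. Let $X=(X_j)_{j\ge0}$ be the first block column of $(R+\mathcal G'^*Q\mathcal G')^{-1}$, and put $U(G')=XX_0^{-1/2}$. Set $N=\lceil\sqrt T\rceil$ and $H=\lceil\log^2T\rceil$. Let $[\cdot]$ be projection on the ball of radius $H$.

> **Algorithm 1.** Input: $T,Q,R$.
>
> *Warm-up*
>
> 1. For $t<N$, draw $u_t$ independently and uniformly from $\{\pm1\}^p$, and set $\hat a_t=0$.
> 2. Set $\hat G_j=\frac1{N-j}\sum_{s=j}^{N-1}y_su_{s-j}^\top$ for $1\le j\le H$, and $\hat G_j=0$ otherwise. Let $\hat U$ be $U(\hat G)$ truncated at lag $H$.
>
> *Adaptive control*, for $t\ge N$
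>
> 3. Observe $y_t$. With $\hat b=y-\hat G*u$, form the targets $\hat\tau_s=\sum_{j=1}^H(\hat G*\hat U)_j^\top Q\hat b_{s+j}$ for $s\le t-H$.
> 4. Give expert $g$ the weight $\pi_t(g)\propto\pi(g)\exp\big(-\frac1{8H^2}\sum_s|[\hat\tau_s]-[g_s]|^2\big)$. The sum is over $s=t-H,t-2H,\dots$ with $s\ge N$.
> 5. Set $\hat a_t=\sum_g\pi_t(g)[g_t]$ and apply $u_t=-(\hat U*\hat a)_t$.

There are two families of experts, each with prior mass $1/2$.

**Window experts:** These forecast $g_t=\psi(\hat b_{t-k},\dots,\hat b_t)$. For each $k$, the function $\psi$ ranges over a fixed countable set of compactly supported Lipschitz functions that is uniformly dense in $C_c$. Each has a positive prior weight independent of $T$.

**Model experts:** Such an expert has an order $k\ge1$, a precision $q\ge1$, and a set $\mathcal T\subseteq\{0,\dots,T-1\}$ of reset times. It also has matrices $A',\bar A',B',F',J',L'$ with entries in $2^{-q}\mathbb Z\cap[-2^q,2^q]$. Starting from zero, it runs

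$$x'_{t+1}=A'x'_t+B'u_t+F'y_t,\qquad x''_{t+1}=\bar A'x''_t+B'u_t,\qquad g_t=J'(x'_t,x''_t,y_t).$$

At $t\in\mathcal T$ it first overwrites $x'_t$ with $L'(1,u_{t-k:t-1},y_{t-k:t-1})$. Within this family, the prior picks $(k,q)$ with probability $2^{-k-q}$. It then picks the matrices, $|\mathcal T|$ and $\mathcal T$ uniformly, in that order.

**Theorem 3.** Let $\Theta_T\to\Theta$. Algorithm 1, run on $\Theta_T$ with horizon $T$, has $\mathrm{Regret}(T)\le\Gamma T+o(T)$.

The proof is in Appendix D. We reduce regret to the squared error of $\hat a$, and compete with a window expert that approximates the stationary filter. The algorithm is not computationally efficient, and we give no rate for the $o(T)$ term under a general noise law.

## 5. Finite-time Adaptive Control

In this section, we show how far the $\tilde O(\sqrt T)$ rate extends. Neither upper bound needs persistent excitation.

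**Theorem 4.** Algorithm 1 satisfies the following.

(a) $\mathrm{Regret}(T)=\tilde O\big(\sqrt T+T\log^+\rho(A)\big)$.

(b) If $\mu$ has an atom, then $\mathrm{Regret}(T)=\tilde O(\sqrt T)$. Here the constant may depend on $\Theta$ and $\mu$.

The proof is in Appendix D. Running the predictor for $K$ steps requires about $K\log^+\rho(A)$ digits of $\Theta$. A run of $n$ visits to an atom reveals the state. In part (b) the expert can therefore reset about every $\sqrt T$ steps.

**Theorem 5.** Let $\mu$ be Gaussian and $\|A+BK_x\|\le\rho_0<1$. With $c$ depending also on $\rho_0$,

$$\mathcal R_T(\Theta,1/T)\ge c^{-1}T\log^+\rho(A)-c\sqrt T .$$

The proof is in Appendix C. The constants do not deteriorate as $\rho(A)\downarrow1$. For instance, they are uniform when the coefficient $2$ in (2) ranges over $(1,2]$. So the dependence on $\rho(A)$ in Theorem 4(a) is optimal up to logarithms.

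## 6. Related Works

**Filtering and Prediction:** Kanter (1979) and Shepp et al. (1980) use entropy to bound from below the nonlinear prediction error of a known scalar moving average. Derpich et al. (2021) show how a random initial state or output disturbance produces an entropy gain in a non-minimum-phase filter. The same volume count underlies data-rate theorems (Nair and Evans, 2004). Lemma C.2 adapts this idea to a known initial state and an unknown parameter that enters nonlinearly. Kwakernaak and Sivan (1972) and van Handel (2009) characterize perfect filtering as the observation noise vanishes, whereas Theorem 1 finds the whole error subspace under a fixed noise law. Lemma B.1 draws on de Bruijn's identity (Stam, 1959) and on Shepp's (1965) study of translated i.i.d. sequences. Lemma B.3 is an analogue of Ruelle's (1978) inequality.

**Adaptive Control:** Square-root upper bounds under partial observation follow from Mania et al. (2019) and Simchowitz et al. (2020). Square-root lower bounds are due to Simchowitz and Foster (2020) and Ziemann and Sandberg (2022). Lemma C.1 follows the latter's reduction of regret to Bayesian estimation. Liu (2026) classifies minimax regret on affine Gaussian families. Linear regret arises there when indistinguishable models need different controllers, and it does not occur with positive definite output costs. In (2) it occurs with such a cost, although the data reveal the parameter at a linear information rate. Our reduction of control to delayed regression is in the spirit of Foster and Simchowitz (2020). It uses exponential weights (Cesa-Bianchi and Lugosi, 2006), interleaved as in Weinberger and Ordentlich (2002).

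# Appendix

Appendix A gives the regret identity and the facts about entropy that we use. Appendix B studies the stationary filter. Appendix C completes Theorem 1 and proves the lower bounds. Appendix D analyzes Algorithm 1.

## A. Regret Identity and Conditional Entropy

Define the filter $D$ by $D_0=\Lambda^{1/2}$ and $D_j=\Lambda^{1/2}M\bar A^jB$ for $j\ge1$.

**Lemma A.1.** For square-integrable inputs,

$$\mathrm{Regret}(T)=\sum_{t<T}\mathbb E|(D*u)_t+a_t|^2-\mathbb E\|x_T\|_P^2 .$$

*Proof.* Let $z_t=\bar Ax_t+Fe_t=\bar Ax^u_t+\xi_{t+1}$, so that $x_{t+1}=z_t+Bu_t$. Completing the square gives

$$\|u_t\|_R^2+\|x_{t+1}\|_P^2=\|u_t+Mz_t\|_\Lambda^2+\|z_t\|_{\bar P}^2 .$$

Equation (3) reads $P=C^\top QC+\bar A^\top\bar P\bar A$. Hence $\mathbb E\|y_t\|_Q^2+\mathbb E\|z_t\|^2_{\bar P}=\mathbb E\|x_t\|_P^2+J_\star$. Add the two identities in expectation, sum over $t$, and use $\Lambda^{1/2}(u_t+Mz_t)=(D*u)_t+a_t$. ∎

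For square-integrable $X$ and a random element $Z$ of a Polish space, define

$$h_W(X\mid Z)=\tfrac{\dim W}2\log2\pi+\tfrac12\mathbb E|X_W|^2-\mathrm{KL}\big(\mathrm{law}(X_W,X_\perp,Z)\,\big\|\,\mathsf N_W\otimes\mathrm{law}(X_\perp,Z)\big),$$

where $\mathsf N_W$ is the standard Gaussian law on $W$. This lies in $[-\infty,\infty)$ and is unchanged when a function of $Z$ is added to $X$. The chain rule and the joint lower semicontinuity of KL give two standard facts.

- **(E1)** $h_W(X\mid Z,Z')\le h_W(X\mid Z)$. If the left side is finite, the difference is $I(X_W;Z'\mid X_\perp,Z)$.
- **(E2)** If $(X_j,Z_j)\to(X,Z)$ in law and $\mathbb E|X_j|^2\to\mathbb E|X|^2$, then $\limsup_j h_W(X_j\mid Z_j)\le h_W(X\mid Z)$.

**Lemma A.2.** Subspaces and sums of diffuse subspaces are diffuse.

*Proof.* Finiteness of $h_W(e)$ does not depend on the choice of linear coordinates adapted to $W$. For coordinates $e=(e^1,e^2,e^3)$,

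$$h(e^1,e^2\mid e^3)=h(e^1\mid e^2,e^3)+h(e^2\mid e^3)\ge h(e^1\mid e^2,e^3)+h(e^2\mid e^1,e^3),$$

and no term is $+\infty$. The equality proves the claim for subspaces. The inequality proves it for direct sums. Any sum becomes direct after shrinking one summand. ∎

## B. The Stationary Filter

For an invariant subspace $V$ on which $A$ is invertible, let $\eta(V)=\log|\det(A|_V)|$, with $\eta(\{0\})=0$.

**Lemma B.1.** Let $S$ be an invertible map of a subspace $\mathcal N\subseteq\mathbb R^n$ to itself, with $\rho(S)<1$. Suppose that $W=C\mathcal N$ is not diffuse, and let $e_1,e_2,\dots$ be i.i.d. with law $\mu$. For all $r,\varepsilon>0$, there are a unit vector $w\in\mathcal N$ and a randomized function $\hat\vartheta$ of the observations $(e_k+CS^k\theta)_{k\ge1}$ such that

$$\mathbb E(\hat\vartheta-w^\top\theta)^2\le\varepsilon\qquad\text{for all }\theta\in\mathcal N,\ |\theta|\le r .$$

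*Proof.* Here $c_S$ denotes constants depending only on $S$ and $n$.

*Smoothing.* Let $\zeta_0,\zeta_1,\dots$ be i.i.d. on $\mathcal N$ with density $\phi(z)\propto\exp(-\sqrt{1+|z|^2})$. This is a positive Schwartz function with $|\nabla\phi|\le\phi$. Fix $s\ge r$. For an independent $e\sim\mu$, put

$$C_k=sCS^k,\qquad X_k=e+\sum_{i\ge k}C_i\zeta_i .$$

The measure $\nu=\mathrm{Leb}_W\otimes\mathrm{law}(e_\perp)$ is invariant under shifts in $W$. Since $C_k$ maps onto $W$, the vector $X_k$ has a positive bounded $\nu$-density $f_k$, with bounded derivatives of all orders along $W$. For $v\in\mathcal N$, define

$$p_k(x,v)=f_k(x-C_kv)=\int f_{k+1}(x-C_kz)\phi(z-v)\,dz .$$

The last expression gives $|\nabla_v\log p_k|\le1$, so $p_k(\cdot,v)\le\exp(|v|)f_k$. Put

$$\sigma_k=\nabla_v\log p_k(\cdot,0),\qquad \mathcal I_k=\int\sigma_k\sigma_k^\top f_k\,d\nu,\qquad \iota_k=\operatorname{Tr}\mathcal I_k\le1 .$$

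Differentiating $\int p_k\,d\nu=1$ gives $\int\sigma_kf_k\,d\nu=0$.

*The information diverges.* Integrating the derivative of $\sqrt{p_k}$ along a segment, and using shift invariance, gives

$$\int\big(\sqrt{p_k(\cdot,v)}-\sqrt{f_k}\big)^2d\nu\le|v|^2\iota_k/4 .$$

For $x\ge0$, the function $x\log x-x+1$ is at most an absolute constant times $(1+\log^+x)(\sqrt x-1)^2$. Therefore $\mathrm{KL}(p_k(\cdot,v)\|f_k)\le c_S(1+|v|)|v|^2\iota_k$. Since $X_{k-1}=X_k+C_kS^{-1}\zeta_{k-1}$,

$$h_W(X_{k-1})-h_W(X_k)=I(\zeta_{k-1};X_{k-1})\le\mathbb E\,\mathrm{KL}\big(p_k(\cdot,S^{-1}\zeta_{k-1})\|f_k\big)\le c_S\iota_k .$$

Now $h_W(X_0)$ is finite, while $h_W(X_k)\to-\infty$ by (E2). Hence $\sum_k\iota_k=\infty$, for every $s$.

*The score is almost linear in mean.* We have $p_k(x,v+v')=\int f_{k+1}(x-C_kv-C_kz)\phi(z-v')\,dz$. Differentiating once in $v$ and once in $v'$ gives

$$\|\nabla_v^2p_k(x,0)\|\le\|S^{-1}\|\int(|\sigma_{k+1}|f_{k+1})(x-C_kz)\phi(z)\,dz .$$

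By Cauchy–Schwarz and shift invariance, $\int\|\nabla^2_vp_k\|^2/p_k\,d\nu\le c_S\iota_{k+1}$ at every $v$. For $|v|\le1$ we also have $\int|\sigma_k|^2p_k(\cdot,v)\,d\nu\le3\iota_k$. Taylor's formula and Cauchy–Schwarz now give

$$\Big|\int\sigma_k\,p_k(\cdot,v)\,d\nu-\mathcal I_kv\Big|\le c_S|v|^2(\iota_k+\iota_{k+1}),\qquad|v|\le1. \tag{5}$$

*The estimator.* Add an independent copy of $\sum_{i\ge k}C_i\zeta_i$ to the $k$th observation. The results $Y_k$ are independent, with densities $p_k(\cdot,\theta/s)$. Take $K$ with $\bar\iota=\sum_{k=1}^K\iota_k\ge1$. Let $(\lambda,w)$ be the top eigenpair of $\sum_{k=1}^K\mathcal I_k$, so that $\lambda\ge\bar\iota/n$. Define

$$\hat\vartheta=\frac s\lambda\sum_{k=1}^Kw^\top\sigma_k(Y_k).$$

By (5), its bias is at most $c_Sr^2/s$. Its variance is at most $3n^2s^2/\bar\iota$. Choose first $s$ and then $K$ large. ∎

From now on, $\mathcal N=\operatorname{range}\Pi$.

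**Lemma B.2.** $A\mathcal N=\mathcal N$ and $\mathcal N\subseteq\mathcal V$.

*Proof.* Assume $\mathcal N\ne\{0\}$. For $k\ge1$, let $\Delta^{(k)}=\xi_{-k}-\mathbb E[\xi_{-k}\mid\mathcal Y_0]$. By stationarity, the projection of $\xi_{-k}$ on $\mathcal N^\perp$ is $\mathcal Y_{-k}$-measurable. Hence $\Delta^{(k)}\in\mathcal N$. By (4), $\Delta=A^k\Delta^{(k)}$. This gives $\mathcal N\subseteq A\mathcal N$, and equality follows by counting dimensions.

Let $S=(A|_{\mathcal N})^{-1}$. The vectors

$$Z_k=b_{-k}-C\,\mathbb E[\xi_{-k}\mid\mathcal Y_0]=e_{-k}+CS^k\Delta$$

are $\mathcal Y_0$-measurable, and thus uncorrelated with $\Delta$. So $CS^k\Pi=-\mathbb E\,e_{-k}\Delta^\top$, which tends to zero by Bessel's inequality. By observability, $C$ annihilates no eigenvector of $S$. Hence $\rho(S)<1$.

It remains to show that $C\mathcal N$ is diffuse. Suppose it is not, and fix $\delta>0$. Let $\chi$ be independent of the noise and uniform on the ball of radius $r$ in $\mathcal N$. For large $r$, dominated convergence shows that $((e_t)_t,\Delta+\chi)$ and $((e_t)_t,\chi)$ are within $\delta$ in total variation.

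Apply Lemma B.1 with $\varepsilon=\delta^3$ to the observations $Z_k+CS^k\chi$, and subtract $w^\top\chi$ from the estimate. We obtain a unit vector $w_\delta\in\mathcal N$ and a variable $\vartheta_\delta$ with

$$\mathbb P\big(|\vartheta_\delta-w_\delta^\top\Delta|>\delta\big)\le2\delta .$$

Along a sequence $\delta\to0$, we have $w_\delta\to w$ and $\vartheta_\delta\to w^\top\Delta$ in probability. Each $\vartheta_\delta$ depends only on $\mathcal Y_0$ and independent randomness, so $\mathbb E[w^\top\Delta\tanh\vartheta_\delta]=0$. In the limit, $\mathbb E[w^\top\Delta\tanh(w^\top\Delta)]=0$. Thus $w^\top\Pi w=0$, which is impossible for a unit vector in $\mathcal N$. ∎

**Lemma B.3.** For every diffuse $W$, $\ h_W(b_0\mid\mathcal Y_0)\le h_W(e)+\eta(\mathcal N)$.

*Proof.* The claim is immediate if $\mathcal N=\{0\}$. Otherwise let $\zeta$ be an independent standard Gaussian on $\mathcal N$, and put $Z=\xi_0+S^k\zeta$. For $0\le j<k$, (4) shows that $\xi_j+S^{k-j}\zeta$ is a function of $(\mathcal Y_j,Z)$. Hence

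$$h_W(e)\le h_W(b_j\mid\mathcal Y_j,Z)\le h_W(e-CS^{k-j}\zeta).$$

By (E1), $h_W(b_j\mid\mathcal Y_j)\le h_W(b_j\mid\mathcal Y_j,Z)+I(b_j;Z\mid\mathcal Y_j)$. The chain rule and data processing give

$$\sum_{j<k}I(b_j;Z\mid\mathcal Y_j)\le I(\xi_0;Z\mid\mathcal Y_0)\le h(\Delta+S^k\zeta)-h(S^k\zeta)\le k\eta(\mathcal N)+O(1),$$

with entropies taken on $\mathcal N$. By stationarity,

$$h_W(b_0\mid\mathcal Y_0)\le\eta(\mathcal N)+\frac1k\sum_{i=1}^kh_W(e-CS^i\zeta)+O(1/k).$$

Let $k\to\infty$ and use (E2). ∎

## C. Proofs of the Lower Bounds

### C.1 The Perturbed Systems

Let $d=\dim\mathcal V$, $W=C\mathcal V$ and $\eta=\eta(\mathcal V)$. If $d\ge1$, observability gives a unit vector $w\in W$. The variable $w^\top e$ has a density, since $W$ is diffuse. Draw $\theta$ uniformly from the ball of radius $\epsilon\le1/c$ in $\mathcal V$, and set

$$F_\theta=F+\theta w^\top,\qquad A_\theta=A-\theta w^\top C,\qquad\Theta_\theta=(A_\theta,B,C,F_\theta).$$

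If $d=0$, take $\Theta_\theta=\Theta$. These systems lie within $c\epsilon$ of $\Theta$. They share $\bar A,B,C$, and therefore $P,\Lambda,M,D$. Starting from $\xi_0=0$,

$$\xi_{t+1}=A_\theta\xi_t+F_\theta b_t=A\xi_t+Fb_t+\theta\,w^\top e_t . \tag{6}$$

Expectations now include $\theta$. Let $\hat\xi_t=\mathbb E[\xi_t\mid b_{<t}]$ and $\Delta_t=\xi_t-\hat\xi_t$. By (6), $\Delta_t\in\mathcal V$. So $b_{t,\perp}$ is a function of $b_{<t}$ plus $e_{t,\perp}$, and (E1) gives

$$I(\theta;b_{<T})=\sum_{t<T}\big(h_W(b_t\mid b_{<t})-h_W(e)\big). \tag{7}$$

**Lemma C.1.** Every policy has average regret at least $\sum_{t<T}\mathbb E\|M\Delta_t\|_\Lambda^2-c\sqrt T$.

*Proof.* Each summand is at most $c$, so we may assume that the average regret is at most $cT$. Since $R\succ0$ and $\bar A$ is stable, this gives $\sum_{t\le T}\mathbb E|x_t|^2\le cT$. Choose $T'\in[T-\sqrt T,T]$ with $\mathbb E|x_{T'}|^2\le c\sqrt T$. Costs are nonnegative, so by Lemma A.1 the average regret is at least

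$$\sum_{t<T'}\mathbb E|(D*u)_t+a_t|^2-c\sqrt T .$$

Since $G$ does not depend on $\theta$, induction shows that $u_{\le t}$ is a function of $b_{\le t}$ and the agent's random seed. Each term is therefore at least $\mathbb E\|M\Delta_{t+1}\|_\Lambda^2$. The omitted terms total at most $c\sqrt T$. ∎

### C.2 Information Revealed by the Outputs

**Lemma C.2.** Let $d\ge1$. For $\delta\in(0,1)$ there is $c_\delta$, independent of $T$ and $\epsilon$, with

$$I(\theta;b_{<T})\ge(1-\delta)\big[(T-1)(\eta-c\epsilon)-d\log(c_\delta T/\epsilon)\big]-\log2 .$$

For Gaussian noise, $c_{1/2}\le c$.

*Proof.* Fix $b=b_{<T}$. Let $\Xi_b(\theta)$ be the orthogonal projection on $\mathcal V$ of the state $\xi_T$ computed by the first recursion in (6). This is a polynomial map $\mathcal V\to\mathcal V$ of degree at most $T$. At the true pair $(\theta,b)$,

$$\nabla\Xi_b(\theta)=\sum_{s<T}(w^\top e_s)\,(A_\theta|_{\mathcal V})^{T-1-s}.$$

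Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A_\theta|_{\mathcal V}$. Then $\prod_i|\lambda_i|\ge\exp(\eta-c\epsilon)$, and

$$\det\nabla\Xi_b(\theta)=\prod_{i=1}^d\lambda_i^{T-1}\Big(w^\top e_0+\sum_{1\le s<T}\lambda_i^{-s}w^\top e_s\Big).$$

Choose $r>0$ so that $w^\top e_0$ lies in any given interval of length $2r$ with probability at most $\delta/(2d)$. Conditioning on $\theta,e_1,e_2,\dots$ shows that all $d$ brackets have modulus at least $r$, except with probability $\delta/2$. Choose $L$, independent of $T$ and $\epsilon$, with $\mathbb P(|\xi_T|>L)\le\delta/2$. Put $J=r^d\exp((T-1)(\eta-c\epsilon))$. Then

$$E=\{(\theta,b):|\Xi_b(\theta)|\le L,\ |\det\nabla\Xi_b(\theta)|\ge J\}$$

has probability at least $1-\delta$.

By Bézout's theorem, each point has at most $T^d$ preimages under $\Xi_b$ at which the Jacobian is nonsingular. By the area formula, each $b$-section of $E$ therefore has volume at most $T^d/J$ times that of the ball of radius $L$. So $E$ has probability $q\le(TL/\epsilon)^d/J$ under the product of the marginals of $\theta$ and $b$. Data processing gives $I(\theta;b)\ge(1-\delta)\log(1/q)-\log2$. Take $c_\delta=L/r$. ∎

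**Lemma C.3.** Let $\epsilon=\epsilon_T\to0$ with $\log(1/\epsilon_T)=o(T)$. Then $\mathcal N=\mathcal V$ and $\frac1T\sum_{t<T}\mathbb E\Delta_t\Delta_t^\top\to\Pi$.

*Proof.* For $d=0$ this follows from Lemma B.2, so let $d\ge1$.

Run $(\xi,e,b,\hat\xi)$ for all $t\ge0$ and extend it by zero to $t<0$. Shift time by an independent $t^*$, uniform on $\{0,\dots,T-1\}$. Fourth moments are uniformly bounded. Hence every subsequence of horizons has a further subsequence along which the shifted process converges in law, together with its second moments.

The limit is stationary, and we denote it by the same letters. It satisfies (4). Its noise $(e_s)_{s\ge t}$ is i.i.d. with law $\mu$ and independent of $(\xi_{\le t},\hat\xi_{\le t},b_{<t})$. Thus $(\xi,e,b)$ is the stationary process of Section 3.

Let $\mathcal Z_t=\sigma(b_{<t},\hat\xi_{\le t})\supseteq\mathcal Y_t$. Orthogonality of $\xi_0-\hat\xi_0$ to bounded continuous functions of $(b_{<0},\hat\xi_{\le0})$ passes to the limit. Therefore $\hat\xi_0=\mathbb E[\xi_0\mid\mathcal Z_0]$.

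Before the limit, conditioning also on $t^*$ shows that the shifted process has $h_W(b_0\mid\mathcal Z_0)\ge\frac1T\sum_{t<T}h_W(b_t\mid b_{<t})$. Combine this with (7), Lemma C.2 for every $\delta$, and (E2). Together with (E1) and Lemma B.3, we obtain for the limit

$$h_W(e)+\eta(\mathcal V)\le h_W(b_0\mid\mathcal Z_0)\le h_W(b_0\mid\mathcal Y_0)\le h_W(e)+\eta(\mathcal N). \tag{8}$$

We know that $\mathcal N\subseteq\mathcal V$ and that every eigenvalue on $\mathcal V$ has modulus greater than one. Hence $\mathcal N=\mathcal V$, and (8) is a chain of equalities.

By (E1), $I(b_{0,W};\mathcal Z_0\mid b_{0,\perp},\mathcal Y_0)=0$. Also, $b_{0,\perp}$ is a $\mathcal Y_0$-measurable vector plus $e_{0,\perp}$, which is independent of $\mathcal Z_0$. So $I(b_0;\mathcal Z_0\mid\mathcal Y_0)=0$. By stationarity,

$$I(b_0,\dots,b_j;\mathcal Z_0\mid\mathcal Y_0)\le\sum_{i=0}^jI(b_i;\mathcal Z_i\mid\mathcal Y_i)=0 .$$

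It follows that, for every $j\ge0$,

$$C\bar A^j\hat\xi_0=\mathbb E[b_j\mid\mathcal Z_0]=\mathbb E[b_j\mid\mathcal Y_0]=C\bar A^j\,\mathbb E[\xi_0\mid\mathcal Y_0].$$

The pair $(\bar A,C)$ is observable, so $\hat\xi_0=\mathbb E[\xi_0\mid\mathcal Y_0]$. Every subsequential limit of the average error covariance is therefore $\Pi$. ∎

This proves Theorem 1.

### C.3 Proofs of Theorems 2 and 5

*Lower bound in Theorem 2.* Apply Lemmas C.1 and C.3 with $\epsilon=\epsilon_T/c$.

For the statement in probability, fix a policy. Let $p_T$ be the supremum over $\theta$ of the probability that its realized regret exceeds $\alpha T$. Modify the policy to apply zero input forever, as soon as its next input would push $\sum_t\|u_t\|_R^2$ above $(\sup_\theta J_\star(\Theta_\theta)+\alpha)T$.

Nothing changes on runs with realized regret at most $\alpha T$. On every run, the modified cost is at most $c(T+\sum_{t<T}|e_t|^2)$. By Cauchy–Schwarz, the modified policy has expected regret at most $(\alpha+c\sqrt{p_T})T$. The lower bound gives $c\sqrt{p_T}\ge\Gamma-\alpha-o(1)$, uniformly over policies. ∎

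*Proof of Theorem 5.* For $\rho(A)\le1$, Lemma C.1 suffices. Otherwise $\mathcal V$ is the whole strictly unstable subspace, so $\eta\ge\log\rho(A)$. Take $\epsilon=1/(cT)$. For Gaussian noise, $I(\theta;b_t\mid b_{<t})\le\frac12\mathbb E\|C\Delta_t\|^2_{\Sigma^{-1}}$. Lemma C.2 with $\delta=1/2$ then gives

$$\sum_{t<T}\mathbb E|\Delta_t|^2\ge T\eta/c-c\log T .$$

By (6), $\Delta_{t+1}$ equals $A\Delta_t+\theta w^\top e_t$ minus its conditional mean given $b_{\le t}$. Subtracting a conditional mean cannot increase an $L^2$ norm, and $(I-BM)A=A+BK_x$. Hence

$$\|\Delta_{t+1}\|_{L^2}\le\|(I-BM)\Delta_{t+1}\|_{L^2}+\|BM\Delta_{t+1}\|_{L^2}\le\rho_0\|\Delta_t\|_{L^2}+c\epsilon+c\|M\Delta_{t+1}\|_{L^2}.$$

Since $\Delta_0=0$, this yields $\sum_{t<T}\mathbb E|\Delta_t|^2\le c+c\sum_{t<T}\mathbb E\|M\Delta_t\|^2_\Lambda$. Apply Lemma C.1. ∎

## D. Analysis of Algorithm 1

Here $\lesssim$ hides $c$ and powers of $\log T$, and $\|X\|_T^2=\mathbb E\sum_{N\le t<T}|X_t|^2$. Let $\mathcal F_t$ be generated by $e_{\le t}$ and the warm-up signs. For the analysis, we run the algorithm $H$ steps past the horizon so that all targets exist.

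### D.1 From Control to Forecasting

**Lemma D.1.** The filter $U=U(G)$ is the inverse of $D$ and satisfies $\|U_j\|\le c\gamma^j$. Moreover, $\tau_t=\sum_{j\ge1}(G*U)_j^\top Qb_{t+j}$ has $\mathbb E[\tau_t\mid\mathcal F_t]=a_t$.

*Proof.* The equation $D*u=v$ is solved by $u_t=\Lambda^{-1/2}v_t-M\bar Ax^u_t$, with $x^u_{t+1}=A_cx^u_t+B\Lambda^{-1/2}v_t$. So $D$ has a causal inverse $U'$ with

$$U'_0=\Lambda^{-1/2},\qquad\|U'_j\|\le c\gamma^j,\qquad(G*U')_j=CA_c^{j-1}B\Lambda^{-1/2}\quad(j\ge1).$$

Let $\mathcal D$ be convolution with $D$. The proof of Lemma A.1 with zero noise and $u\in\ell^2$ gives $R+\mathcal G^*Q\mathcal G=\mathcal D^*\mathcal D$. The first block column of $\mathcal D^{-1}\mathcal D^{-*}$ is $U'\Lambda^{-1/2}$, with top block $\Lambda^{-1}$. Thus $U=U'$. Finally, iterating (3),

$$\mathbb E[\tau_t\mid\mathcal F_t]=\Lambda^{-1/2}B^\top\sum_{j\ge0}(A_c^\top)^jC^\top QC\bar A^j\xi_{t+1}=\Lambda^{-1/2}B^\top P\xi_{t+1}=a_t .\qquad∎$$

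Let $\Omega=\{\max_{t\le2T}|e_t|\le\log T\}$, so that $\mathbb P(\Omega^c)\le T^{-10}$. On $\Omega$, the signals $\xi,b,a$ are at most $c\log T$ up to time $2T$. All quantities that we restrict to $\Omega$ below have fourth moments $\lesssim1$. By Cauchy–Schwarz, $\Omega^c$ contributes $\lesssim1$ to their squared $\|\cdot\|_T$ norms.

**Lemma D.2.** Let $g$ be a possibly random expert. Suppose that $g_t$ is $\mathcal F_t$-measurable and that $\log(1/\pi(g))\le\beta$ surely. Then

$$\mathrm{Regret}(T)\le\Big(\|[g]-a\|_T+\tilde O\big(T^{1/4}+\sqrt\beta\big)\Big)^2 .$$

*Proof.* *Plant estimate.* Let $\omega=\|\hat G-G\|_1$. For $j\le H$, the error $\hat G_j-G_j$ is the average over $s$ of

$$b_su_{s-j}^\top+\sum_kG_k\big(u_{s-k}u_{s-j}^\top-\mathbf 1_{k=j}I\big).$$

The first term is orthogonal across $s$, and so is the $k$th summand for each fixed $k$. Thus $\mathbb E\|\hat G_j-G_j\|^2\le c/N$. The remaining lags total at most $c\gamma^H$, so $\mathbb E\omega^2\lesssim T^{-1/2}$.

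For any $G'$, we have $U(G')^*(R+\mathcal G'^*Q\mathcal G')U(G')=I$. So $U(G')$ has $\ell^2$ norm at most $c$, and $|u_t|\lesssim1$ surely. When $\omega\le1$, the operators being inverted lie between $I/c$ and $cI$. Inversion and the inverse square root are Lipschitz on that set. Hence, for all values of $\omega$,

$$\|\hat U-U\|_1\lesssim\omega+\gamma^H,\qquad|\hat b_t-b_t|\lesssim\omega . \tag{9}$$

*Targets.* Let $\tau_t^H$ be $\tau_t$ truncated at lag $H$, so $\mathbb E|\tau_t-\tau_t^H|^2\le c\gamma^{2H}$. On $\Omega$, we have $|\tau_t^H|\le H$ and $|[\hat\tau_t]-\tau_t^H|\lesssim\omega+\gamma^H$. The last bound follows from (9) if $\omega\le1$, and from clipping otherwise. Therefore $r=[\hat\tau]-\tau$ has $\|r\|_T\lesssim T^{1/4}$.

*Aggregation.* For $|z|\le H$, the map $x\mapsto\exp(-|z-x|^2/(8H^2))$ is concave on the ball of radius $H$. Apply Jensen's inequality to $\hat a_t$ and multiply along each of the $H$ residue classes of $t$. The normalizing constants telescope, giving

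$$\sum_{N\le t<T}|[\hat\tau_t]-\hat a_t|^2\le\sum_{N\le t<T}|[\hat\tau_t]-[g_t]|^2+8H^3\beta .$$

Substitute $[\hat\tau]=a+r+(\tau-a)$. By Lemma D.1, $\tau_t-a_t$ is uncorrelated with $\hat a_t-[g_t]$. So $\|a+r-\hat a\|_T^2\le\|a+r-[g]\|_T^2+8H^3\beta$, and

$$\|\hat a-a\|_T\le\|[g]-a\|_T+2\|r\|_T+\sqrt{8H^3\beta}.$$

*Regret.* Let $u^{\rm w}$ be the warm-up input, extended by zero. Then $u=u^{\rm w}-\hat U*\hat a$, so

$$D*u+a=(a-\hat a)+D*u^{\rm w}+D*(U-\hat U)*\hat a .$$

The last two terms have expected squared sum $\lesssim\sqrt T$ over $t<T$, by (9). The same holds for the first term over $t<N$. Lemma A.1 completes the proof. ∎

### D.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* In the stationary model for $\Theta$, $\ \mathbb E|a_t-\mathbb E[a_t\mid\mathcal Y_{t+1}]|^2=\Gamma$. Fix $\varepsilon>0$. By martingale convergence and the density of $C_c$ in $L^2$, some window expert has

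$$\mathbb E|\psi(b_{t-k},\dots,b_t)-a_t|^2\le\Gamma+\varepsilon .$$

Drive $\Theta_T$ with the same noise from time zero. By stability and $\Theta_T\to\Theta$, its signals $b_t,a_t$ differ from the stationary ones by $o(1)$ in $L^2$, uniformly over $t\ge N-k$. By (9), $\hat b_t-b_t$ is also $o(1)$ in $L^2$. The function $\psi$ is Lipschitz, and it is not clipped for large $T$. Hence $\|[g]-a\|_T^2\le(\Gamma+\varepsilon+o(1))T$. Apply Lemma D.2 with $\beta$ independent of $T$, and then let $\varepsilon\to0$. ∎

Taking a nearly worst system in each neighborhood gives the upper bound in Theorem 2.

*Proof of Theorem 4.* Note that $a_t=\Lambda^{1/2}M(Ax_t+Fy_t-\bar Ax^u_t)$. Consider the model expert of order $n$ obtained by rounding $A,\bar A,B,F$ and this linear map to precision $2^{-q}$. Suppose that it runs at most $K\le T$ steps without a reset. Suppose also that each reset would return $x_t$ exactly if $L'$ were not rounded.

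The Schur decomposition gives

$$\alpha_K:=\max_{j\le K}\|A^j\|\le cT^n\max(1,\rho(A))^K .$$

We have $A'^j-A^j=\sum_{i<j}A^i(A'-A)A'^{\,j-1-i}$. Hence $\max_{j\le K}\|A'^j\|\le2\alpha_K$ once $K\alpha_K\|A'-A\|\le1/2$. In the same way, $\max_{j\le T}\|\bar A'^j\|\le2\kappa$ once $T\kappa\|\bar A'-\bar A\|\le1/2$. Between resets,

$$x'_{t+1}-x_{t+1}=A'(x'_t-x_t)+(A'-A)x_t+(B'-B)u_t+(F'-F)y_t ,$$

and $x''-x^u$ obeys the analogous recursion. On $\Omega$, all true signals are $\lesssim1$. It follows that $|g_t-a_t|\lesssim2^{-q}T\alpha_K$.

Take $q=\lceil c(K\log^+\rho(A)+\log T)\rceil$. This meets both rounding conditions and gives $|[g_t]-a_t|\le1/T$ on $\Omega$. The prior weight satisfies

$$\log(1/\pi(g))\lesssim1+K\log^+\rho(A)+|\mathcal T|. \tag{10}$$

(a) Take $\mathcal T=\emptyset$, $L'=0$ and $K=T$. Apply Lemma D.2 with (10).

(b) Let $\mu(\{e^\circ\})=p_0>0$. Call $t\ge n$ *revealing* if $e_{t-n}=\dots=e_{t-1}=e^\circ$. At such a time, $Cx_{t-j}=y_{t-j}-e^\circ$ for $1\le j\le n$. By (1) and observability, $x_t$ is then a fixed affine function of the last $n$ inputs and outputs. Let $L'$ be the rounding of this function.

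Split time into blocks of length $N$, and reset at the first revealing time in each block, if there is one. The resulting forecasts are $\mathcal F_t$-measurable, and $|\mathcal T|\le N$. Some complete block lacks a revealing time with probability at most $N(1-p_0^n)^{N/n-2}$. For large $T$ this is at most $T^{-10}$, so this event is negligible like $\Omega^c$. Outside it, we may take $K=2N$. Thus $\|[g]-a\|_T\lesssim1$, and (10) gives $\beta\lesssim\sqrt T$. Apply Lemma D.2. ∎
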